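# Coloring with Stable Multi-Sets: The Column Generation Bound in Minor-Closed Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the generalized coloring problem of Koster and Zymolka, integer demands on the vertices of a graph have to be covered by as few stable multi-sets as possible. Weighted vertex coloring is a special case. We compare the optimum $\chi$ with the linear programming bound $\chi^*$ of column generation.

We prove that on a minor-closed class of graphs, the worst difference $\chi-\chi^*$ among instances with $\chi^*\le k$ behaves in one of three ways. It is bounded if the class excludes a planar graph. It is $\sqrt k$, up to polylogarithmic factors, if the class contains all planar graphs but not all graphs. For the class of all graphs it is known to be infinite when $k\ge3$. The upper bounds do not depend on the number of vertices or on the (positive) vertex and edge bounds. The lower bound already holds for weighted coloring of planar graphs of maximum degree three.

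The upper bounds come from a sampling theorem for graphs with an excluded minor. We also obtain an asymptotic polynomial time approximation scheme for every proper minor-closed class.

*Keywords:* stable multi-sets, weighted coloring, integer rounding, graph minors

## 1 Introduction

Stable multi-sets were introduced by Koster and Zymolka [14] as an integer version of stable sets. A vertex may be chosen several times, subject to bounds on the vertices and edges. Besides the design of optical networks, their motivation was a coloring problem in which every vertex needs many colors and every color class is a stable multi-set. They proposed to solve it by column generation, following Mehrotra and Trick [19].

Column generation solves a linear relaxation, so the approach depends on how close its value $\chi^*$ is to the number $\chi$ of colors really needed. In general graphs the two can be arbitrarily far apart. This paper answers the question, up to logarithmic factors, for all minor-closed classes. For positive vertex and edge bounds, we show that
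$$\chi\le\chi^*+O(1)$$
if a fixed planar graph is excluded as a minor, and that
$$\chi\le\chi^*+O\big(\sqrt{\chi^*\log\chi^*}\big)\qquad(\chi^*\ge2)$$
if any fixed graph is excluded. Conversely, there are planar instances with arbitrarily large $\chi^*$ and $\chi-\chi^*=\Omega(\sqrt{\chi^*}/\log^{7/2}\chi^*)$. To our knowledge, all three statements are new even for ordinary stable sets.

Behind the second bound is a theorem of independent interest. Take any probability distribution on the 0/1 labelings of a graph without a $K_h$ minor. Then there are $k$ labelings that reproduce the distribution on every vertex, edge and clique with error $O_h(\sqrt{(\log k)/k})$, however large the graph is.

Section 2 reviews earlier work and the results we use. Section 3 defines the problem and states the main theorem, and Section 4 reduces its upper bounds to a sampling problem. The bounds are proved in Section 5. Section 6 contains a summary and open questions.

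We use the following notation. Graphs are finite and simple. For $W\subseteq V$, $G[W]$ is the induced subgraph and $N(W)$ is the set of vertices outside $W$ with a neighbor in $W$. Single vertices count as cliques. For real $\lambda\ge0$, let $[\lambda]=\{1,\dots,\lfloor\lambda\rfloor\}$. The parent of a node $s$ in a rooted tree is $\bar s$.

## 2 Preliminaries: Weighted Coloring and Graph Minors

For weighted vertex coloring, $\chi=\lceil\chi^*\rceil$ holds in perfect graphs. Kilakos and Marcotte [12] proved it for series-parallel graphs, and Benchetrit [3] for claw-free t-perfect graphs. For line graphs, Kahn [11] showed that $\chi=(1+o(1))\chi^*$. The standard rounding arguments for other graphs lose a term that grows with $|V|$. Rounding up a basic solution gives $\chi\le\chi^*+|V|$. Drawing $k$ independent color classes, as in Althöfer's approximation lemma [1], leaves a shortfall of order $\sqrt{k\log|V|}$ at the worst vertex.

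On the algorithmic side, Halldórsson and Kortsarz [9] gave an approximation scheme for weighted coloring in graphs of bounded treewidth. Unless $\mathcal P=\mathcal{NP}$, planar graphs can only have an asymptotic scheme, because 3-colorability is hard. Dvořák and Kawarabayashi [7] showed, under the same assumption, that no single additive error is achievable in all proper minor-closed classes.

A graph is *$a$-degenerate* if its vertices can be ordered so that each has at most $a$ earlier neighbors. Graphs without a $K_h$ minor are $a$-degenerate for some $a=a(h)$. Graphs that exclude a fixed planar minor have bounded treewidth [21]. A *layering* is a partition $L_0,L_1,\dots$ of the vertices in which every edge joins equal or consecutive layers.

The next statement is the structure theorem of Robertson and Seymour [22], combined with the bounds for almost embeddable graphs of Joret and Wood [10] and of Dujmović, Morin and Wood [6].

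**Proposition 2.1** *For every $h$ there is an $\ell$ such that every graph without a $K_h$ minor is a subgraph of a graph $H$ with a tree decomposition of the following kind. Adjacent bags intersect in cliques of size at most $\ell$. Every bag $X$ contains a set $A$ with $|A|\le\ell$ such that $H[X\setminus A]$ has no $K_\ell$ minor and has a layering in which any $m$ consecutive layers induce a graph of treewidth at most $\ell m$.*

**Proposition 2.2 (DeVos et al. [5], Demaine et al. [4])** *For fixed $h$ and $r\ge2$, the vertices of a graph $G$ without a $K_h$ minor can be partitioned in polynomial time into sets $X_1,\dots,X_r$ such that the treewidth of every $G-X_i$ is bounded in terms of $h$ and $r$.*

Besides Hoeffding's inequality, we use the following form of concentration of measure (see [18]).

**Proposition 2.3** *Let $A$ have probability at least $\frac12$ in a product of $k$ finite probability spaces. The probability that a random point differs from every member of $A$ in more than $D$ coordinates is at most $2e^{-D^2/(2k)}$.*

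## 3 Problem Description

**Definition 3.1** *Let $G=(V,E)$ be a graph with positive integers $\alpha_v$ for $v\in V$ and $\beta_{vw}$ for $vw\in E$. The stable multi-sets are the members of*
$$T=\{t\in\mathbb Z^V:\ 0\le t_v\le\alpha_v\ \ \forall v\in V,\quad t_v+t_w\le\beta_{vw}\ \ \forall vw\in E\}.$$
*Their convex hull is denoted by $T_{IP}$.*

Given non-negative integer demands $d\in\mathbb Z^V$, a *coloring with $k$ colors* is a list of $k$ stable multi-sets whose sum is at least $d$. The least number of colors is
$$\chi=\min\Big\{\sum_{t\in T}\xi_t:\ \sum_{t\in T}\xi_t\,t\ge d,\quad \xi_t\in\mathbb Z_{\ge0}\ \ \forall t\in T\Big\}.\tag{1}$$
Let $\chi^*$ be the value of the linear relaxation of (1). Since $T$ is closed under decreasing positive entries, $\chi^*\le k$ holds if and only if $d/k\in T_{IP}$. For $\alpha\equiv\beta\equiv1$, the numbers $\chi$ and $\chi^*$ are the weighted chromatic number and its fractional version.

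**Definition 3.2** *For a class $\mathcal G$ of graphs, $\operatorname{gap}_{\mathcal G}(k)$ is the supremum of $\chi-\chi^*$ over all instances $(G,\alpha,\beta,d)$ with $G\in\mathcal G$ and $\chi^*\le k$.*

**Theorem 3.3** *Let $\mathcal G$ be a minor-closed class.*

*(i) If $\mathcal G$ excludes a planar graph, then $\operatorname{gap}_{\mathcal G}$ is bounded.*

*(ii) If $\mathcal G$ contains all planar graphs but not all graphs, then there are $c_1,c_2>0$ such that, for all sufficiently large integers $k$,*
$$c_1\frac{\sqrt k}{\log^{7/2}k}\ \le\ \operatorname{gap}_{\mathcal G}(k)\ \le\ c_2\sqrt{k\log k}.$$

*(iii) If $\mathcal G$ contains all graphs, then $\operatorname{gap}_{\mathcal G}(k)=\infty$ for $k\ge3$.*

Part (iii) is classical: Kneser graphs with $\chi^*=3$ have unbounded chromatic number [17]. The remainder of the paper proves (i) and (ii).

## 4 Reduction Rules

We first remove the bounds $\alpha$ and $\beta$ from the problem. The following lemma is a polyhedral form of a known proximity property of such systems (cf. Fiorini et al. [8]).

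**Lemma 4.1** *Let $x\in T_{IP}$ and $q=\lfloor x\rfloor$. There is a probability distribution $\mu$ on $\{0,1\}^V$ with mean $x-q$ such that $q+y\in T$ for every $y$ in its support.*

**Proof.** Among the distributions on $T$ with mean $x$, take one that minimizes the expectation of $\|t\|_2^2$. Suppose that its support contains $t,t'$ with $m=\|t'-t\|_\infty\ge2$. Put $\delta=t'-t$. Let $e_v=\delta_v/m$ if $|\delta_v|=m$, and $e_v=0$ otherwise.

If $e_v+e_w>0$, then $\delta_v+\delta_w\ge e_v+e_w$, and symmetrically for negative sums. So every constraint takes at $t+e$ and $t'-e$ values between those at $t$ and $t'$. Hence both vectors lie in $T$. Moving a small equal mass from $t,t'$ to $t+e,t'-e$ keeps the mean and decreases the expectation of $\|t\|_2^2$, a contradiction.

Thus every coordinate takes at most two consecutive values on the support, and $t-q\in\{0,1\}^V$ there. ■

A *$k$-sample* $y$ is a sequence of *terms* $y(1),\dots,y(k)\in\{0,1\}^V$. It is also described by the sets $y_v=\{i:y(i)_v=1\}$. Given a distribution $\mu$ on $\{0,1\}^V$ and a set $Q\subseteq V$, let $\mu_Q$ be the marginal on $Q$. For $0\le\lambda\le k$, define
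$$\operatorname{err}_Q(y,\lambda)=\sum_{\sigma\in\{0,1\}^Q}\Big|\,\#\{i\in[\lambda]:y(i)|_Q=\sigma\}-\lambda\,\mu_Q(\sigma)\Big|,$$
and let $\operatorname{err}_Q(y)=\operatorname{err}_Q(y,k)$. Passing to a subset of $Q$ does not increase the error, and changing one term alters it by at most 2.

**Definition 4.2** *The discrepancy $\operatorname{disc}(G,k)$ is the least $D$ such that, for every $k'\le k$ and every distribution $\mu$ on $\{0,1\}^V$, some $k'$-sample $y$ has $\operatorname{err}_Q(y)\le D$ for all cliques $Q$ of $G$.*

The discrepancy does not increase when passing to a subgraph.

**Proposition 4.3** *If $G$ is $a$-degenerate and $k\ge\chi^*$ is a positive integer, then*
$$\chi\le k+(a+1)^2\operatorname{disc}(G,k).$$

**Proof.** Apply Lemma 4.1 to $x=d/k$. Let $y$ be a $k$-sample for $\mu$ with error at most $D=\operatorname{disc}(G,k)$ on all cliques. Replace $y_v$ by $\emptyset$ whenever $x_v$ is an integer.

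If an edge $vw$ has $q_v+q_w+2>\beta_{vw}$, then the pattern $(1,1)$ has probability zero, so $|y_v\cap y_w|\le D$. Remove these indices from the set of the later end in the degeneracy order.

Now every $q+y(i)$ lies in $T$. Indeed, if $y(i)_v=1$, then $q_v<x_v$, which gives $q_v+1\le\alpha_v$ and $q_v+q_w+1\le\beta_{vw}$. These $k$ colors miss each demand by an integer that is at most $(a+1)D$. To cover the rest, partition $V$ into $a+1$ stable sets and use each of them $\lfloor(a+1)D\rfloor$ times. ■

Next, we give rules that reduce the graph. They rely on the freedom to rearrange a sample.

**Lemma 4.4** *Let $y,y'$ be $k$-samples and $Q\subseteq V$. There is a permutation $g$ of $[k]$ such that, for every integer $j\le k$, all but $\frac12(\operatorname{err}_Q(y,j)+\operatorname{err}_Q(y',j))$ indices $i\in[j]$ satisfy $g(i)\in[j]$ and $y'(g(i))|_Q=y(i)|_Q$.*

**Proof.** For each pattern $\sigma\in\{0,1\}^Q$, map its $m$-th occurrence in $y$ to its $m$-th occurrence in $y'$ whenever both exist. Extend this to a permutation. If $\sigma$ occurs $n_\sigma$ and $n'_\sigma$ times among the first $j$ terms, the number of exceptions is at most $\sum_\sigma\max\{n_\sigma-n'_\sigma,0\}=\frac12\sum_\sigma|n_\sigma-n'_\sigma|$. ■

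**Lemma 4.5** *For $A\subseteq V$, we have $\operatorname{disc}(G,k)\le2^{|A|}(\operatorname{disc}(G-A,k)+1)$.*

**Proof.** Round the numbers $k'\mu_A(\sigma)$ up or down to integers $k_\sigma$ with sum $k'$. For each $\sigma$ with $k_\sigma>0$, take a best $k_\sigma$-sample on $G-A$ for $\mu$ conditioned on $\sigma$. Extend its terms by $\sigma$ and concatenate these samples. Each $\sigma$ contributes at most $\operatorname{disc}(G-A,k)+1$ to the error on a clique. ■

The following partition of a tree is used twice. It is a variant of the shadow-complete layerings in [6].

Let the nodes of a rooted tree carry sets $S_s$ with $|S_s|\le c$. Call these sets *convex* if $S_s\cap S_{s'}\subseteq S_{s''}$ whenever $s''$ lies on a downward path from $s$ to $s'$. The *zone* of the root $r$ consists of $r$ and all nodes $s$ with $S_s\cap S_r\ne\emptyset$. By convexity it is a subtree. Remove it and repeat in each remaining subtree. This partitions the tree into zones with two properties.

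- **(Z1)** If $c\ge1$ and $s$ lies in the zone with top node $r$, then $|S_s\setminus S_r|\le c-1$.
- **(Z2)** If $r$ is the top node of a zone, then every descendant $s$ of $r$ with $S_s\cap S_r\neq\emptyset$ lies in that zone.

**Lemma 4.6** *Let $G$ have a tree decomposition in which adjacent bags intersect in cliques of size at most $c$. If $\operatorname{disc}(G[X],k)\le D$ for every bag $X$, then $\operatorname{disc}(G,k)+1\le2^{3c^2}(D+1)$.*

**Proof.** Put $D_0=D$ and $D_c=3\cdot2^c(D_{c-1}+1)$. It suffices to prove $\operatorname{disc}(G,k)\le D_c$ by induction. For $c=0$ the bags are disjoint and the claim is clear.

For $c\ge1$, root the tree. Let $S_s=X_s\cap X_{\bar s}$, with the empty set at the root, and form the zones. For a zone $P$ with top node $r$, let $V_P$ be the union of its bags. By (Z1), induction applies to $G[V_P\setminus S_r]$. Lemma 4.5 then gives a sample $y^P$ on $V_P$ with error at most $D'=D_c/3$ on all cliques.

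Process the zones from the top. Let $\bar P$ be the parent zone of $P$. By Lemma 4.4, we can rearrange $y^P$ so that it agrees with $y^{\bar P}$ on the clique $S_r$ in all but $D'$ terms. For each vertex $v$, take $y_v$ from the highest zone that contains $v$ in a bag.

For $v\in V_P\setminus S_r$ this zone is $P$. For $v\in S_r$ it is $\bar P$, by (Z2). So $y$ agrees with $y^P$ on $V_P$ in all but $D'$ terms. Every clique lies in some $V_P$, and therefore has error at most $3D'$. ■

## 5 The Gap in Minor-Closed Classes

### 5.1 Bounded treewidth

**Theorem 5.1** *If $G$ has treewidth at most $w$, where $w\ge1$, then $\operatorname{disc}(G,k)\le2^{O(w^2)}$ for all $k$. Every instance on $G$ satisfies $\chi\le\chi^*+2^{O(w^2)}$.*

**Proof.** Turn the bags into cliques. By Lemma 4.5, each has discrepancy at most $2^{w+1}$. Apply Lemma 4.6, and then Proposition 4.3 with $k=\lceil\chi^*\rceil$. ■

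This proves Theorem 3.3(i). The construction is also efficient. In the next statement, all numbers are encoded in binary, and colorings are listed with multiplicities.

**Corollary 5.2** *(i) For fixed $w$, a coloring with at most $\chi^*+2^{O(w^2)}$ colors can be found in polynomial time on graphs of treewidth at most $w$.*

*(ii) For fixed $h$ and $\varepsilon>0$, a coloring with at most $(1+\varepsilon)\chi^*+O_{h,\varepsilon}(1)$ colors can be found in polynomial time on graphs without a $K_h$ minor.*

**Proof.** (i) We have $\chi^*\le k$ if and only if a distribution as in Lemma 4.1 exists for $x=d/k$. Distributions on the bags that agree on the intersections of adjacent bags extend to a distribution on $V$, by conditional sampling along the tree. So existence is decided by a linear program with at most $2^{w+1}$ variables per bag. Binary search finds $k=\lceil\chi^*\rceil$ together with $\mu$.

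The recursion in Lemma 4.6 has depth at most $w+1$. It only needs marginals of $\mu$ on $O(w^2)$ vertices, which dynamic programming provides. Store samples as lists of terms with multiplicities. Concatenating two lists, or matching their terms greedily, gives a list whose length is at most the sum of their lengths. Hence all lists have polynomial length, and the repair in Proposition 4.3 takes polynomial time too.

(ii) As in [14], we may lower $\alpha$ so that $\alpha_v\le\beta_{vw}$ for all edges $vw$. Then stable multi-sets of induced subgraphs extend by zeros. Apply Proposition 2.2 with $r=1+\lceil1/\varepsilon\rceil$, and use (i) on each $G-X_i$ with demands $\lceil d_v/(r-1)\rceil$. Each of these instances has fractional value at most $\chi^*/(r-1)+a+1$, where $G$ is $a$-degenerate. Together the $r$ colorings cover $d$. ■

### 5.2 An excluded minor

**Theorem 5.3** *If $G$ has no $K_h$ minor and $k\ge2$, then $\operatorname{disc}(G,k)=O_h(\sqrt{k\log k})$.*

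As in Baker's method [2], we cover the graph by overlapping strips of layers. To pass from one strip to the next, we shrink the sample of the first strip gradually from $k$ terms to none, while the sample of the second grows.

Such a shrinking family is built in three steps. We decompose a strip into a tree of small pieces, choose a sample for each piece, and rearrange these samples so that they fit together. The strips have to be wide enough for the shrinking to take place. It is therefore essential that the speed of shrinking does not depend on their treewidth.

#### A tree of pieces

The first lemma is close to protrusion decompositions [13] and quasi-tree-partitions [16].

**Lemma 5.4** *Let $G$ be connected, of treewidth at most $w$, and without a $K_h$ minor. There are a number $n_0=(w+2)^{O_h(1)}$ and a rooted tree with sets $\emptyset\ne B_s\subseteq C_s\subseteq V$ such that, with $N_s=N(C_s)$:*

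*(i) $C_s=V$ at the root, and the sets $C_{s'}$ of the children $s'$ of $s$ are the components of $G[C_s\setminus B_s]$;*

*(ii) $|N_s\cap N_{\bar s}|<h$ for every node $s$ other than the root;*

*(iii) $|B_s\cup N_s|\le n_0$, and at most $n_0$ children $s'$ of $s$ have $|N_{s'}|\ge h$.*

**Proof.** The graph has no $K_{h,h}$ minor. So for any $Z\subseteq V$, there are at most $h|Z|^h$ disjoint connected subsets of $V\setminus Z$ that have at least $h$ neighbors in $Z$ each.

We work from the root and maintain $|N_s|\le m=2(w+1)+h$. Take a rooted tree decomposition of $G[C_s]$ of width at most $w$ with non-empty bags. Each connected subset of $C_s$ with at least $h$ neighbors in $N_s$ defines the subtree of the bags that meet it. At most $hm^h$ of these subtrees are disjoint, so $hm^h$ nodes meet all of them. Add the root and close this set of nodes under lowest common ancestors. The result $F$ has at most $2hm^h+2$ nodes. Let $B_s$ be the union of their bags.

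By construction, a component of $G[C_s\setminus B_s]$ has fewer than $h$ neighbors in $N_s$. Every component of the decomposition tree minus $F$ is adjacent to at most two nodes of $F$. So a component of $G[C_s\setminus B_s]$ has at most $2(w+1)$ neighbors in $B_s$. This proves (ii) and maintains the bound $m$. The first paragraph, with $Z=B_s\cup N_s$, gives (iii). ■

#### Slowly changing permutations

Fix $k\ge2$ and $D\ge1$. For sets, $X\approx X'$ means $|X\triangle X'|=O(D)$. For permutations of $[k]$, $\pi\approx\pi'$ means that they differ at $O(D)$ points, and $\pi\approx_\lambda\pi'$ means that they differ at $O(D)$ points of $[\lambda]$. In the next two lemmas, the constants in the conclusions depend only on the constants in the hypotheses. They do not depend on $k$, $D$, $M$ or the tree.

For $M\ge1$, a family $(\pi^\lambda)_{0\le\lambda\le k}$ of permutations of $[k]$ is *$M$-slow* if
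$$\pi^\lambda([\lambda])\approx[\lambda]\ \text{ for all }\lambda,\qquad\text{and}\qquad\pi^\lambda\approx\pi^{\lambda'}\ \text{ whenever }|\lambda-\lambda'|\le1/M.$$
The inverse of an $M$-slow family and the product of two such families are $M$-slow. Multiplying by a slow family on either side preserves $\approx_\lambda$. A single permutation $g$ is *steady* if $g([\lambda])\approx[\lambda]$ for all $\lambda$. It then forms a constant slow family.

Composing permutations along a long path would add up their errors. The following lemma avoids this, at the price of slowing down.

**Lemma 5.5** *Let $[k]$ be partitioned into $O(1)$ classes. For each non-root node $s$ of a rooted tree, let $g_s$ be an $M$-slow family such that $g_s^\lambda$ maps all but $O(D)$ elements of $[\lambda]$ into their own class. Then there are $2kM$-slow families $\rho_s$ that preserve every class and satisfy $\rho^\lambda_{\bar s}\,g^\lambda_s\approx_\lambda\rho^\lambda_s$.*

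**Proof.** For a permutation $\pi$ and an integer $0\le j\le k$, define the first-return permutation $R_j\pi$ as follows. It fixes every $i>j$. It maps $i\le j$ to the first of $\pi(i),\pi^2(i),\dots$ that lies in $[j]$ and in the class of $i$. Call the points $i,\pi(i),\dots$ before this return the *excursion* of $i$. The excursions of the elements of one class are disjoint. This has two consequences.

- Changing $\pi$ at $e$ points changes $R_j\pi$ at $O(e)$ points.
- $R_j\pi$ and $R_{j+1}\pi$ differ at no more than two points.

Moreover, $R_0\pi$ is the identity, $R_k\pi=\pi$ if $\pi$ preserves the classes, and every fixed point of $\pi$ is fixed by $R_j\pi$.

Fix $\lambda$. For a node $s$ of depth $m\ge1$, let $\lambda_s$ be the largest element of $\frac1M(\mathbb Z+\frac m{2k})$ not exceeding $\lambda$, replaced by 0 if it is negative. Put
$$a_s=R_{\lfloor\lambda_s\rfloor}\,g_s^{\lambda_s}.$$
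Then $a_s$ preserves the classes, fixes all $i>\lambda$, and satisfies $a_s\approx_\lambda g_s^\lambda$. For a downward path $r,s_1,\dots,s_n=s$, let $a_{r,s}=a_{s_1}\cdots a_{s_n}$. This is the identity if $r=s$.

At the root, let $\rho^\lambda$ be the identity. If $s$ has depth $qk+j$ with $1\le j\le k$, let $r$ and $r'$ be its ancestors of depths $qk$ and $\max\{q-1,0\}k$. Define
$$\rho_s^\lambda=(R_{k-j}\,a_{r',r})\,a_{r,s}.\tag{2}$$
This permutation preserves the classes and fixes all $i>\lambda$. We have
$$\rho_{\bar s}^\lambda\,a_s=(R_{k-j+1}\,a_{r',r})\,a_{r,s}.$$
For $j\ge2$ this follows from (2), and for $j=1$ from $\rho_r^\lambda=a_{r',r}$. Hence $\rho_{\bar s}^\lambda a_s$ and $\rho_s^\lambda$ differ at no more than two points, which gives the required relation.

Finally, (2) involves the permutations $a_{s'}$ of at most $2k$ nodes of consecutive depths. If $\lambda$ moves by at most $1/(2kM)$, then at most one of their parameters $\lambda_{s'}$ changes, and it changes by at most $1/M$. That factor, and hence $\rho_s^\lambda$, changes at $O(D)$ points. ■

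A vertex can be adjacent to pieces far below its own. We have to keep its set of indices almost constant all the way down. Fix a distribution $\mu$, and call a $k$-sample $y$ *balanced on $Q$* if $\operatorname{err}_Q(y,\lambda)=O(D)$ for all $\lambda$. By Lemma 4.4, if $y$ and $y'$ are balanced on $Q$, there is a steady permutation $g$ with $g(y_u)\approx y'_u$ for all $u\in Q$.

**Lemma 5.6** *Let a rooted tree carry convex sets $S_s\subseteq V$ of size at most $c=O(1)$. There are sets $\hat S_s\supseteq S_s$ of size at most $c^2$ with the following property.*

*Let $Z\subseteq V$ have size $O(1)$, and let $z$ be a sample that is balanced on $Z$. Let $\omega^s$ be samples that are balanced on $Z\cup\hat S_s$. For non-root nodes, let $g_s$ be steady permutations with*
$$g_s(\omega^s_u)\approx\omega^{\bar s}_u\tag{3}$$
*for all $u\in Z\cup(\hat S_s\cap\hat S_{\bar s})$. Then there are $(2k)^{c+1}$-slow families $\pi_s$ such that, with $Y^\lambda_{s,u}=\pi_s^\lambda(\omega^s_u\cap[\lambda])$:*

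*(a) $\pi^\lambda_{\bar s}\,g_s\approx_\lambda\pi^\lambda_s$;*

*(b) $Y^\lambda_{s,u}\approx z_u\cap[\lambda]$ for $u\in Z$;*

*(c) $Y^\lambda_{s,u}\approx Y^\lambda_{s',u}$ whenever $s'$ is a descendant of $s$ and $u\in S_s\cap S_{s'}$.*

**Proof.** Note first that (a) implies
$$Y^\lambda_{s,u}\approx Y^\lambda_{\bar s,u}\quad\text{for every }u\text{ that satisfies (3)}.\tag{4}$$

We use induction on $c$. Form the zones, and let $P$ be a zone with top node $r$. We first construct $(2k)^c$-slow families $\pi'_s$, for $s\in P$, that satisfy (a)–(c) inside $P$. Choose a steady permutation $g$ with $g(\omega_u^r)\approx z_u$ for $u\in Z$.

If $c=0$, then $P=\{r\}$. We take $\hat S_r=\emptyset$ and $\pi'_r=g$.

If $c\ge1$, then by (Z1) induction applies to $P$ with the convex sets $S'_s=S_s\setminus S_r$. Put $\hat S_s=S_r\cup\hat S'_s$. This set has at most $c+(c-1)^2\le c^2$ elements and does not depend on $Z$ or on the samples. Since $g$ is steady, the sample $z'$ with $z'_u=g(\omega^r_u)$ is balanced on $Z'=Z\cup S_r$. Induction with $Z'$ and $z'$ gives the families $\pi'_s$. For $u\in S_r$, property (c) inside $P$ follows from (b) for $Z'$.

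Now contract every zone to a node. For a zone $P$ whose top node $r$ is not the root, define the $(2k)^c$-slow family
$$g_P=\pi'_{\bar r}\;g_r\;(\pi'_r)^{-1}.$$
By (b) in the two zones and by (3), we have $g_P^\lambda(z_u\cap[\lambda])\approx z_u\cap[\lambda]$ for $u\in Z$. So Lemma 5.5 applies to the partition of $[k]$ by the patterns $z(i)|_Z$. Let $\rho_P$ be the resulting families, and put $\pi_s=\rho_P\,\pi'_s$ for $s\in P$.

These families are $(2k)^{c+1}$-slow. Property (a) is inherited inside zones. Between $P$ and its parent zone $\bar P$, it follows from
$$\pi_{\bar r}\,g_r=\rho_{\bar P}\,g_P\,\pi'_r\approx_\lambda\rho_P\,\pi'_r=\pi_r.$$
Property (b) holds because $\rho_P$ is slow and preserves the classes.

For (c), all sets on the path from $s$ to $s'$ contain $u$. By (Z2), this path meets at most two zones. Apply (c) inside each of them and (4) on the edge between them. ■

#### Shrinking a sample

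**Proposition 5.7** *Let $G$ have treewidth at most $w$ and no $K_h$ minor. Let $\mu$ be a distribution on $\{0,1\}^V$, let $k\ge2$, and put $M=(2k)^h$. There are $k$-samples $y^\lambda$, for $0\le\lambda\le k$, and a number $D'=O_h\big(\sqrt{k\log(k(w+2))}\big)$ such that:*

*(i) $\operatorname{err}_Q(y^\lambda,\lambda)\le D'$ for every clique $Q$;*

*(ii) $|y^\lambda_v\,\triangle\,y^{\lambda'}_v|\le D'$ for every vertex $v$, whenever $|\lambda-\lambda'|\le1/M$.*

**Proof.** We may assume that $G$ is connected. Take the tree of Lemma 5.4, and let $S_s=N_s\cap N_{\bar s}$, with the empty set at the root. The sets $C_s$ decrease along downward paths, so the sets $N_s$ are convex. Hence the sets $S_s$ are convex too. Take $\hat S_s$ from Lemma 5.6 with $c=h-1$, and put $U_s=B_s\cup N_s\cup\hat S_s$. Call a node $s$ *large* if $|N_s|\ge h$.

Let $D=K\sqrt{k\log(k(w+2))}$, where $K$ is sufficiently large in terms of $h$. Working from the leaves, define $A_s$ as the set of $k$-samples $\omega$ with two properties:

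1. $\operatorname{err}_Q(\omega,j)\le D$ for all integers $j\le k$ and all $Q\subseteq U_s$ with $|Q|\le h^2+h$;
2. for every large child $s'$ of $s$, some member of $A_{s'}$ differs from $\omega$ in at most $D$ terms.

We claim that $A_s$ has probability at least $\frac12$ when the terms are drawn independently from $\mu$. The first property involves $(k(w+2))^{O_h(1)}$ pattern counts. By Hoeffding's inequality, it fails with probability at most $\frac14$. By induction and Proposition 2.3, the second fails with probability at most $2n_0e^{-D^2/(2k)}\le\frac14$. This proves the claim.

Now choose $\omega^s\in A_s$ from the root downwards. If $s$ is large, let $\omega^s$ differ from $\omega^{\bar s}$ in at most $D$ terms, and let $g_s$ be the identity. Otherwise choose $\omega^s\in A_s$ arbitrarily. For a non-root node of this kind, both $\omega^s$ and $\omega^{\bar s}$ are balanced on
$$N_s\cup(\hat S_s\cap\hat S_{\bar s})\subseteq U_s\cap U_{\bar s},$$
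and Lemma 4.4 provides $g_s$. In both cases $g_s$ is steady, and (3) holds for all $u\in N_s\cup(\hat S_s\cap\hat S_{\bar s})$.

Apply Lemma 5.6 with $Z=\emptyset$. The sets $B_s$ partition $V$, so we can define
$$y^\lambda_v=Y^\lambda_{s,v}\qquad\text{for }v\in B_s.$$
Property (ii) holds because $\pi_s$ is $M$-slow.

We next show that $y_u^\lambda\approx Y^\lambda_{s,u}$ for every $u\in N_s$. There is a downward path $s_0,s_1,\dots,s_n=s$ with $u\in B_{s_0}$. We have $u\in N_{s_i}$ for $i\ge1$, and so $u\in S_{s_i}$ for $i\ge2$. Use (4) on the first two edges of the path, as far as they exist, and (c) from $s_2$ to $s$.

Finally, let $Q$ be a clique, and let $s$ be the deepest node with $B_s\cap Q\ne\emptyset$. Then $Q\subseteq B_s\cup N_s$ and $|Q|<h$. Up to $O(D)$ terms, the first $\lfloor\lambda\rfloor$ terms of $y^\lambda$ on $Q$ are therefore a rearrangement of those of $\omega^s$. Since $\omega^s$ is balanced on $Q$, this gives (i). ■

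**Proof of Theorem 5.3.** By Proposition 2.1 and Lemmas 4.5 and 4.6, it suffices to treat a graph without a $K_\ell$ minor that has a layering as in Proposition 2.1. Since the claimed bound increases with $k$, it also suffices to construct a sample of length exactly $k$.

Put $M=(2k)^\ell$ and $W=kM$. For an integer $a\ge0$, let $G_a$ be induced by the layers $L_i$ with $|i-aW|\le W$. Its treewidth is at most $\ell(2W+1)$. So Proposition 5.7 gives samples $y^{a,\lambda}$ on $G_a$ with $D'=O_h(\sqrt{k\log k})$.

Let $v\in L_i$ with $aW\le i\le(a+1)W$. Let $e$ be the even and $o$ the odd member of $\{a,a+1\}$, and put $\lambda=k-|i-eW|/M$. Define
$$y_v=\big(y_v^{e,\lambda}\cap[\lambda]\big)\ \cup\ \big\{k+1-j:\ j\in y_v^{o,k-\lambda}\cap[k-\lambda]\big\}.$$
If $i$ allows two choices of $a$, both give the same set.

A clique $Q$ lies in two consecutive layers. We can use the same $a$ for all its vertices, and their values of $\lambda$ differ by at most $1/M$. By Proposition 5.7(ii), replacing these values by a common $\lambda$ changes $O_h(D')$ terms on $Q$. Apart from at most one term, the result consists of the first $\lfloor\lambda\rfloor$ terms of $y^{e,\lambda}$ and the first $\lfloor k-\lambda\rfloor$ terms of $y^{o,k-\lambda}$. By Proposition 5.7(i), $\operatorname{err}_Q(y)=O_h(D')$. ■

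Together with Proposition 4.3, this proves the upper bound in Theorem 3.3(ii).

### 5.3 Planar graphs with a large gap

The lower bound uses a square grid of *sites*. In each color, every site holds a state of $b\approx\log_2k$ bits, passes it to its neighbors, and evaluates a test function on it. With few spare colors, the states can change only slowly from site to site. The demands then ask for more accuracy in the tests than is possible.

Let $b=\lceil\log_2(4k)\rceil$ and $\Omega=\mathbb F_2^b$. The sites form a $2^b\times2^b$ grid, and $n=4^b$ is their number. For a function $f$ on $\Omega$, let $\bar f$ be its average.

**Lemma 5.8** *There is a constant $c_0>0$ such that, for all sufficiently large $k$, there are polynomials $q_p:\Omega\to\mathbb F_2$ of degree at most two, one for each site $p$, with the following property. Put $f_p=(-1)^{q_p}$. If sequences $\omega_p\in\Omega^k$ differ in at most $C=c_0\sqrt k\,b^{-3/2}$ terms at adjacent sites, then some site satisfies*
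$$\Big|\sum_{i=1}^kf_p(\omega_p(i))-k\bar f_p\Big|>\frac{\sqrt k}8.\tag{5}$$

**Proof.** Define $u_p\in\mathbb R^\Omega$ by $u_p(\sigma)=\#\{i:\omega_p(i)=\sigma\}-k/2^b$. The left-hand side of (5) is $|\langle f_p,u_p\rangle|$. We have
$$\|u_p\|_2^2\ge k-k^2/2^b\ge\tfrac34k,$$
and $\|u_p-u_{p'}\|_1\le2C$ for adjacent sites. We first approximate all such families $(u_p)$ by the members of a small set, using Maurey's empirical method [20] on each scale.

*Approximation.* Put $\delta=1/(3072\,b^2)$. Consider a dyadic square $B$ of side $2^j$ with $0\le j<b$. Let $\Delta_B$ be the value of $u$ at the lower left site of $B$, minus its value at the lower left site of the parent square. Then $\|\Delta_B\|_1\le r_j=2^{j+2}C$. If $p_0$ is the lower left site of the grid, then
$$u_p=u_{p_0}+\sum_{B\ni p}\Delta_B.$$

Let $e_\sigma$ denote the unit vectors. There is a random vector with values in $\{0\}\cup\{\pm r_je_\sigma:\sigma\in\Omega\}$ whose mean is $\Delta_B$. Replace $\Delta_B$ by the average of $m_j=\lfloor\delta4^j\rfloor$ independent draws of it, or by 0 if $m_j=0$. Do this independently for all squares, and call the resulting vectors $\tilde u_p$.

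The scales with $m_j=0$ cause a bias of $\ell_1$-norm at most $8C/\sqrt\delta$. Every other scale contributes a variance of at most $r_j^2/m_j\le32C^2/\delta$. Both estimates apply to the Euclidean norm and to the inner product with any $\pm1$ vector. Hence, for any functions $f_p$ with values $\pm1$, some outcome satisfies
$$\sum_p\Big(\|\tilde u_p-u_p\|_2^2+\langle f_p,\tilde u_p-u_p\rangle^2\Big)\le\frac{2n(64+32b)C^2}{\delta}<\frac{nk}{1024},\tag{6}$$
provided that $c_0$ is a small enough absolute constant.

There are at most $2^{bk}$ choices of $u_{p_0}$. There are at most $b\delta n$ draws, each with at most $2^{3b}$ possible values. So all outcomes lie in a set $\mathcal U$ that depends only on $k$, and for large $k$,
$$|\mathcal U|\le2^{bk+3b^2\delta n}\le2^{n/512}.$$

*Choice of the tests.* Choose the polynomials $q_p$ independently and uniformly at random. The values of $f_p$ are 4-wise independent. Indeed, given a point of $\Omega$ and three others, some affine function is 1 at the first point and 0 at two of the others. Another is 1 at the first point and 0 at the remaining one. Their product isolates the first point.

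So for a fixed vector $u$, the variable $X=\langle f_p,u\rangle$ has $\mathbb EX^2=\|u\|_2^2$ and $\mathbb EX^4\le3\|u\|_2^4$. By the Paley–Zygmund inequality, $|X|\ge\frac12\|u\|_2$ with probability at least $\frac3{16}$.

Call $\tilde u\in\mathcal U$ *heavy* if $\|\tilde u_p\|_2\ge\frac12\sqrt k$ at $n/2$ or more sites. For a heavy $\tilde u$, the expected number of sites with
$$|\langle f_p,\tilde u_p\rangle|\ge\tfrac14\sqrt k\tag{7}$$
is at least $3n/32$. By Hoeffding's inequality, there are fewer than $n/16$ such sites with probability at most $e^{-n/512}$. Since $|\mathcal U|e^{-n/512}<1$, we can fix the polynomials so that every heavy $\tilde u$ satisfies (7) at $n/16$ or more sites.

*Conclusion.* Given the sequences $\omega_p$, take $\tilde u$ as in (6). Fewer than $n/16$ sites contribute $k/64$ or more to the sum in (6). At all other sites, $\|\tilde u_p\|_2\ge(\frac{\sqrt3}2-\frac18)\sqrt k$, so $\tilde u$ is heavy. Hence one of these other sites satisfies (7), and (5) holds there. ■

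**Theorem 5.9** *There is a constant $c_1>0$ such that, for every sufficiently large integer $k$, some instance with $\alpha\equiv\beta\equiv1$ on a planar graph of maximum degree three has*
$$\chi^*\le k\qquad\text{and}\qquad\chi\ge k+c_1\frac{\sqrt k}{\log^{7/2}k}.$$

**Proof.** Write the polynomials of Lemma 5.8 as $q_p(\sigma)=a^p_0+\sum_{i,j}a^p_{ij}\sigma_i\sigma_j$.

*A planar formula.* Replace each site by a $b\times b$ array of square tiles. Every side of a tile carries a Boolean variable, which is shared with the adjacent tile, also between different sites. Tile $(i,j)$ requires its left and right variables to have a common value $\eta$, and its upper and lower variables to have a common value $\theta$. If $i=j$, it also requires $\eta=\theta$.

In addition, a chain of accumulator variables runs through the tiles of the site $p$ along a snake path. It starts with $a_0^p$, and tile $(i,j)$ adds $a^p_{ij}\eta\theta$ modulo 2. Call the last variable $o_p$.

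If all conditions of the site $p$ hold, then row $i$ and column $i$ carry the same bit $\sigma_i$, and $o_p=q_p(\sigma)$. We call $\sigma$ the *state* of $p$. Two adjacent sites whose conditions hold have the same state.

There are finitely many kinds of tiles. With auxiliary variables and Lichtenstein's crossover gadget [15], the conditions of a tile can be expressed by $O(1)$ clauses of at most three literals, whose incidence graph is drawn inside the tile without crossings. The whole formula is then planar. Each site has $O(b^2)$ clauses, and each variable occurs $O(1)$ times.

*The graph.* We use the standard translation into stable sets. A variable with $m$ occurrences becomes a cycle of length $2m+4$, whose vertices alternately represent the variable and its negation. Divide the cycle into $m+2$ adjacent pairs, and reserve one pair for each occurrence, in the order of the drawing. A clause becomes a clique with one vertex per literal. This vertex is joined to the vertex of the opposite literal in the reserved pair.

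The graph is planar and has maximum degree three. Call the pairs and the clause cliques *groups*. Every satisfying assignment gives a stable set that meets all groups. Conversely, a stable set that meets all $O(b^2)$ groups of the variables and clauses of a site defines an assignment that satisfies the conditions of that site.

For each $\sigma\in\Omega$, fix a stable set that meets all groups and gives every site the state $\sigma$. Let $x$ be the average of their incidence vectors, and put $d=\lfloor kx\rfloor$. Then $\chi^*\le k$, and every group has total demand at least $k-2$.

*The bound.* Consider a coloring with $k+e$ colors, where $e\ge0$. We may assume that it meets the demands exactly. Groups are cliques, so each group is missed by at most $e+2$ colors. Hence all but $F=O(b^2(e+2))$ colors define a state at any given site $p$.

For $i\in[k]$, let $\omega_p(i)$ be the state of $p$ in color $i$, or an arbitrary state if there is none. The sequences at adjacent sites differ in at most $2F$ terms.

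A vertex that represents $o_p$ has demand $\lfloor k(1-\bar f_p)/2\rfloor$. So the number of $i\in[k]$ with $q_p(\omega_p(i))=1$ is within $F+e+1$ of $k(1-\bar f_p)/2$. The left-hand side of (5) is therefore at most $2(F+e+1)$ at every site.

By Lemma 5.8, either $2F>C$ or $2(F+e+1)>\sqrt k/8$. In both cases $e=\Omega(\sqrt k\,b^{-7/2})$. ■

This completes the proof of Theorem 3.3.

## 6 Concluding Remarks

We have determined, up to logarithmic factors, how accurate the column generation bound for coloring with stable multi-sets is in every minor-closed class. Table 1 collects the results.

| Minor-closed class | Lower bound on $\operatorname{gap}_{\mathcal G}(k)$ | Upper bound on $\operatorname{gap}_{\mathcal G}(k)$ | Colors used in polynomial time |
|---|---|---|---|
| excludes a planar graph | $0$ | $O(1)$ | $\chi^*+O(1)$ |
| proper, contains all planar graphs | $\Omega(\sqrt k/\log^{7/2}k)$ | $O(\sqrt{k\log k})$ | $(1+\varepsilon)\chi^*+O_\varepsilon(1)$ |
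| all graphs ($k\ge3$) | $\infty$ | – | – |

Table 1: The gap for positive $\alpha$ and $\beta$. The constants depend on the class.

The upper bounds hold for all positive $\alpha$ and $\beta$, and the lower bounds use ordinary stable sets. So the classification is the same for sets and multi-sets. For uniform demands, it shows that the $m$-fold chromatic number of a graph without a $K_h$ minor exceeds $m$ times its fractional chromatic number by $O_h(\sqrt{m\log m})$ for $m\ge2$. Our lower bound uses non-uniform demands and does not cover this special case.

Several questions remain open. The exact power of the logarithm is not determined, and our proof of the bound $O(\sqrt{k\log k})$ gives no polynomial time algorithm. We do not know whether $\operatorname{gap}_{\mathcal G}(k)=o(k)$ holds for the class of all graphs of maximum degree three. Finally, the role of odd cycles in [14] suggests asking which classes closed under odd minors have a bounded gap. By Theorem 5.9, such a class must exclude a planar graph.
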